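# Approximating Large Fleets and Competitive Dynamic Games: Extrapolation from Small Sub-Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic model with $J$ interacting units has exponentially many states, and the general convergence rates for sieves deteriorate with $J$. This paper constructs a sieve whose rate does not. It covers two continuous-time models with logit shocks, bounded primitives and heterogeneous finite-state units. One is a fleet serviced one unit at a time. The other is a sequential-move game whose payoffs are analytic and monotone in the distribution of players. The basis functions are averaged solutions of sub-models with $O(k)$ units. An explicit combination of $k$ of them recovers the value per unit and the log choice probabilities within $2^{-k}$, at every state and for every $J$ above a constant multiple of $k$. A randomized algorithm then computes these objects at any given state, to accuracy $\epsilon$, in time polynomial in $1/\epsilon$ and independent of $J$. The results hold for bounded horizons, and for long or infinite horizons when units mix and agents are sufficiently patient. The infinite horizon game must have enough players, and its equilibrium is the limit of the finite horizon equilibria. Interactions need not be weak, but the constants and the exponent depend on their strength.

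*Keywords:* Curse of dimensionality, Dynamic discrete choice, Dynamic games, Sieves, Extrapolation.
*JEL Codes:* C25, C61, C63, C73.

## 1 Introduction

Many dynamic models are large because they contain many units, such as the machines in a plant or the firms in an industry. A version with a few units can be solved exactly, and a version with a continuum of units is often tractable too. The model of interest usually lies between the two.

Arcidiacono, Bayer, Bugni, and James (2012, henceforth ABBJ) approach such models with sieves. They bound their error in terms of the distance from the value function to the sieve, and find that low-order polynomials fit the Bellman equation of a ten-bus fleet well. They close by proposing to treat sequential-move games through the limit of finite horizon equilibria. Their analysis leaves open whether a small sieve stays accurate as the number of units grows.

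This paper shows that it does, for a continuous-time version of their fleet problem and for competitive sequential-move games. The method is to draw a few units, solve the model that contains only those units, and average over draws. Doing this for several sub-model sizes and extrapolating to size $J$ recovers the large model.

The units may all differ, but each has a bounded number of states and bounded primitives. Payoffs in the game must be analytic and monotone in the distribution of players. Unless the horizon is bounded, units must also mix, agents must be patient, and the game must have enough players. Under these conditions I establish the following.

1. *Rate of convergence.* Sub-models with $O(k)$ units give the value per unit and the log choice probabilities of any sufficiently larger model within $2^{-k}$, in the sup-norm (Theorems 3.1 and 4.1).
2. *Computation.* With high probability, accuracy $\epsilon$ at a given state costs $\epsilon^{-C}$ operations, where $C$ does not depend on $J$ (Theorems 3.2 and 4.1).
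3. *Optimality.* Uniformly in $J$, no sieve converges faster than geometrically in its order of interaction (Proposition 3.1).
4. *Estimation.* The exact likelihood can be nearly maximized over a finite parameter grid at a cost that is polynomial in the sample and grid sizes and free of $J$ (Theorem 5.1).

Three literatures are related. General sieve rates worsen with the dimension of the state (Kristensen, Mogensen, Moon, and Schjerning (2021)). Sparse sampling (Kearns, Mansour, and Ng (2002)) avoids the dimension, but it is exponential in the number of decisions ahead, which here is of order $J$.

Large population methods include Whittle (1988) and Weintraub, Benkard, and Van Roy (2008). Monotone games converge to their limit at rate $1/J$ over bounded horizons (Cardaliaguet, Delarue, Lasry, and Lions (2019), and Bayraktar and Cohen (2018) and Cecchin and Pelino (2019) for finite states). Long horizons are studied by Cardaliaguet and Porretta (2019), Cohen and Zell (2024) and, for linear-quadratic games, Redaelli (2026). In average-reward control, the optimality gap can be of order $1/J$ (Hong, Zhang, Xie, Chen, and Wang (2026)) or, in special cases, exponentially small in $J$ (Gast, Gaujal, and Yan (2023)). In this literature the error is fixed once $J$ is given. Here the target is the exact $J$-unit solution, and the researcher chooses the error.

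The closest work is Chassagneux, Szpruch, and Tse (2022). They expand uncontrolled particle systems to any fixed order in the inverse population size, and apply Richardson extrapolation to reach the infinite population. Gast and Van Houdt (2017) obtain a first-order correction, and extrapolating subsample averages is the generalized jackknife of Schucany, Gray, and Owen (1971). The idea of extrapolating is therefore borrowed. To my knowledge, it is new that extrapolation applies to Bellman and equilibrium systems with heterogeneous units, and that its order can be proportional to the sub-model size. The second fact is what makes sub-models of logarithmic size sufficient.

Section 2 describes the models. Sections 3 and 4 treat infinite and finite horizons, Section 5 treats estimation, and Section 6 concludes. All proofs are in the appendix.

## 2 The dynamic decision problems

Time is continuous and decision opportunities arrive by Poisson clocks, as in Arcidiacono, Bayer, Blevins, and Ellickson (2016). The horizon is $T\le\infty$ and the discount rate is $\rho\ge0$. Choice shocks are i.i.d. type-I extreme value with mean zero.

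Unit $j\in\{1,\dots,J\}$ has a finite state set $X_j$. These sets, called *blocks*, are disjoint and have union $X$. Primitives are indexed by $X$, so each unit may have its own. All transition matrices are block diagonal. Left alone, units move independently with rate matrix $Q$.

Every set $S$ of units defines a *sub-model*, and $S=\{1,\dots,J\}$ is the full model. Write $N=|S|$, $x=(x_j)_{j\in S}$ and $\mu_x=N^{-1}\sum_{j\in S}\delta_{x_j}$. Let $x^{j\to y}$ be $x$ with $x_j$ replaced by $y$. For a matrix $M$, set
$$\Delta^j_yV(x)=V(x^{j\to y})-V(x),\qquad M\Delta^jV(x)=\sum_{y\in X_j}M_{x_jy}\Delta^j_yV(x).$$

**The fleet.** The manager receives the flow $\sum_jf(x_j)$ and makes decisions at rate $N$. She either does nothing ($a=0$) or services one unit $j$. Service pays $u(x_j)-\log N$ and moves the unit by the stochastic matrix $P$. The term $-\log N$ keeps the option of doing nothing from vanishing as the number of alternatives grows. For a given full model it only relabels the service cost. The Bellman equation is
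$$\rho V-\partial_tV=\sum_{j\in S}\big[f(x_j)+Q\Delta^jV\big]+N\log\Big(1+\frac1N\sum_{j\in S}e^{u(x_j)+P\Delta^jV}\Big).\tag{2.1}$$
The choice probabilities $\Pr(0)$ and $\Pr(j)$ are proportional to the $N+1$ terms inside the logarithm.

**The game.** Each unit is a player with flow payoff $f(x_i,\mu_x)$ who moves at rate one. Action $a\in A$ pays $u_a(x_i)$ and moves her state by the stochastic matrix $P^a$. Markov perfect equilibrium requires
$$\rho V_i-\partial_tV_i=f(x_i,\mu_x)+\log\sum_ae^{u_a(x_i)+P^a\Delta^iV_i}+\sum_{j}Q\Delta^jV_i+\sum_{j\ne i}\sum_a\sigma_j(a)P^a\Delta^jV_i,\tag{2.2}$$
where $\sigma_j(a)\propto\exp(u_a(x_j)+P^a\Delta^jV_j)$.

For finite $T$ the terminal value is zero. Each system then has exactly one solution, since it is a smooth differential equation that the maximum principle keeps bounded. For $T=\infty$, the solution means the limit of the date-zero solutions as $T\to\infty$. In the discounted fleet this is the usual stationary value. In the game it is the selection proposed by ABBJ.

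**Definition 2.1 (Outcomes).** For $S\ni1$, an *outcome* $Y^S(x)$ is one of the following, at a fixed date:

- in the fleet, $V/N$, $\log\Pr(0)$ or $\log(N\Pr(1))$;
- in the game, $V_1$ or $\log\sigma_1(a)$.

The outcome of the full model is denoted by $Y(x)$. Any unit can be given the label 1.

## 3 Approximation in infinite horizon problems

### 3.1 Assumptions

Fix any $B\ge2$.

**Assumption A.1.** The numbers $|X_j|$, $|A|$ and $\rho$, the absolute values of $f$, $u$ and $u_a$, and the exit rates of $Q$ are at most $B$.

**Assumption A.2** (game only). Each $f(y,\cdot)$ is holomorphic and bounded by $B$ on the complex vectors within $\ell_1$ distance $1/B$ of the probability vectors on $X$, and is real on real vectors. For all probability vectors $\mu,\mu'$,
$$\sum_y(\mu_y-\mu'_y)\big(f(y,\mu)-f(y,\mu')\big)\le0.$$

**Assumption A.3.** One of the following holds.

(i) $Q_{yy'}\ge1/B$ for all distinct $y,y'$ in the same block.

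(ii) The model is a fleet with engine replacement. Each block is a mileage grid $\{0,1,\dots\}$, on which $f$ is nonincreasing and $u$ is constant. The matrices $e^{tQ}$ preserve nonincreasing functions, and $P$ resets mileage to 0.

**Assumption A.4.** $0<\rho\le\rho_0$, where $\rho_0>0$ depends only on $B$ and is fixed in the appendix.

Since $B$ is arbitrary, interactions need not be weak. The inequality in Assumption A.2 is the monotonicity condition of Lasry and Lions (2007), which says that players dislike crowding. Assumption A.3(ii) describes a fleet of heterogeneous buses of the kind in Rust (1987). Assumption A.4 asks for patience, the case in which contraction bounds are weakest.

**Example 3.1.** Let $g\ge0$ be bounded. For a suitable $B$, Assumption A.2 holds in each of these cases:

- logit demand with a fixed markup, $f=g(y)/(1+\sum_{y'}\mu_{y'}g(y'))$;
- production at capacity with linear demand, $f=g(y)(1-\sum_{y'}\mu_{y'}g(y'))$;
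- pairwise rivalry, $f=g(y)-\sum_{y'}K(y,y')\mu_{y'}$, with $K$ bounded and positive semidefinite.

### 3.2 Definition of the approximation

Let $\bar Y_n(x)$ be the average of $Y^S((x_j)_{j\in S})$ over all sets $S$ made of unit 1 and $n$ other units. Thus $\bar Y_{J-1}=Y$. The functions $\bar Y_n$ with small $n$ are the basis of the sieve.

**Definition 3.1 (Sub-model approximation).** For positive integers $L$ and $k$, let $n_l=L(k+l)$ and
$$\hat Y_k(x)=\sum_{l=1}^kw_l\,\bar Y_{n_l}(x),\qquad w_l=\prod_{i\le k,\ i\ne l}\frac{k+l}{l-i}\Big(1-\frac{n_i}{J-1}\Big).$$

These are the Lagrange weights for extrapolating in $1/n$ to $1/(J-1)$. Given $L$, they do not depend on the primitives or on the state.

### 3.3 Properties of the approximation

Throughout this subsection, $T=\infty$, Assumptions A.1–A.4 hold, and constants depend only on $(B,\rho)$. The first lemma ensures that the target exists.

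**Lemma 3.1.** There is an $N_0$ such that, in every game with at least $N_0$ players, the finite horizon equilibrium converges to a stationary Markov perfect equilibrium as $T\to\infty$.

The main step is that $\bar Y_n$ is almost a polynomial in $1/n$, already when $n$ is proportional to the degree.

**Lemma 3.2.** There is a $C$ with the following property. For every $J$, outcome, state $x$ and integer $d\ge1$, some polynomial $\mathsf p$ of degree at most $2d-2$ satisfies
$$|\bar Y_n(x)-\mathsf p(1/n)|\le(Cd/n)^{d/2}$$
for all $n\ge Cd$ such that $n\le(J-1)/2$ or $n=J-1$.

**Theorem 3.1.** There is an $L$ such that, for every $k\ge1$, every $J>4Lk$ and every outcome,
$$\max_x|\hat Y_k(x)-Y(x)|\le2^{-k}.$$

The theorem also gives a rate for ordinary polynomial sieves. Code each unit's states by distinct real numbers. A function of $N$ units is then a polynomial of degree at most $BN$. Hence, for every $J$, polynomials of degree $4BLk$ approximate each outcome within $2^{-k}$.

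For the next result, an *operation* is an arithmetic step, an exponential or logarithm, a random draw of a unit, a look-up of a state or primitive, or an evaluation of $f$ in a sub-model.

**Theorem 3.2.** There is a $C$ with the following property. Let $J$ be arbitrary in the fleet, and $J\ge N_0$ in the game. Given a state $x$ and $\epsilon,\delta\in(0,1/2)$, a randomized algorithm returns $Y(x)$ within $\epsilon$, with probability at least $1-\delta$, using at most $\epsilon^{-C}\log(1/\delta)$ operations.

The algorithm replaces each $\bar Y_{n_l}$ by an average over randomly drawn sub-models. These have $O(\log(1/\epsilon))$ units and hence polynomially many states.

Geometric convergence cannot be improved.

**Proposition 3.1.** There are fleets of every size $J$ satisfying the assumptions with the following property. Let $E_J(n)$ be the sup-norm distance from $\log\Pr(0)$ to the sums of functions that each depend on at most $n$ units. Then $\liminf_{J\to\infty}E_J(n)\ge10^{-n-1}/(n+1)$ for every $n$.

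## 4 Approximation in finite horizon problems

Over a bounded horizon, neither mixing nor patience is needed.

**Assumption B.1.** $T\le B$.

The full model still involves about $JT$ decisions under this assumption.

**Theorem 4.1.** Let $T<\infty$ and assume A.1 and A.2. Lemma 3.2 and Theorems 3.1 and 3.2 hold at every date in each of two cases.

1. Assumption B.1 holds. The constants then depend only on $B$, and Theorem 3.2 covers games of every size.
2. Assumptions A.3 and A.4 hold. The constants then depend on $(B,\rho)$ but not on $T$.

## 5 Estimation

Suppose that $I\ge2$ choices are observed, together with their dates and states. Let $\Pi$ be a finite set of parameter values, and let $\ell(\pi)$ be the exact log-likelihood of the choices in the full model.

**Theorem 5.1.** Suppose that every $\pi\in\Pi$ meets the conditions of Theorem 3.2, or of its version in Theorem 4.1, with the same $(B,\rho)$. Then $I^C|\Pi|\log(2|\Pi|)$ operations suffice to find a $\hat\pi$ that, with probability at least $1-1/I$, satisfies
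$$\ell(\hat\pi)\ge\max_{\pi\in\Pi}\ell(\pi)-2/I.$$
The constant $C$ does not depend on $J$.

Only sub-models with $O(\log I)$ units are solved, and no first-stage estimate of the choice probabilities is used.

## 6 Conclusion

In the models studied here, accuracy $\epsilon$ requires solving for only $O(\log(1/\epsilon))$ units at a time, however many units there are.

The results have limits. The constant $L$ delivered by the proof is very large, and I have not examined numerically how small it can be taken. Discrete time, continuous unit states and aggregate shocks are not covered. I do not know whether patience can be dropped over long horizons, and I make no claim about other stationary equilibria of the game.

## Appendix A Technical appendix

The proof has four steps. It shows that the infinite population system is stable. It then builds one holomorphic function of $(\mu,1/N)$ that nearly solves every large enough sub-model, and compares it with the exact solutions. Finally it averages that function over subsamples.

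**Conventions.** The horizon is finite until Section A.5. The *long case* assumes A.1–A.4, and the *short case* assumes A.1, A.2 and B.1. Constants $C,c>0$ may change from line to line. They depend on $B$ and, in the long case, on $\rho$. They never depend on $J$, $S$, $T$ or $d$. Constants written $C_B$ depend on $B$ alone.

The symbol $\|\cdot\|$ is the $\ell_1$ norm for measures (row vectors) and the sup-norm otherwise. Products and functions of column vectors act componentwise. The oscillation of $w$ on $X_j$ is $|w|_j$, and $|w|=\max_j|w|_j$. The set of probability vectors on $X$ is $\mathcal P$, and $\mathcal P_r$ is its open complex $r$-neighborhood. The space of measures that sum to zero on every block is $\mathcal M$. The derivative in $\mu$ is $D$.

### A.1 The limit system

Consider
$$\dot\mu=\mu\Lambda(\mu,v),\qquad\rho v-\dot v=G(\mu,v),\qquad\mu(t_0)=\mu^0,\quad v(T)=0.\tag{A.1}$$
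In the fleet, let $\lambda=\log(1+\langle\mu,e^{u+(P-I)v}\rangle)$ and $q=e^{u+(P-I)v-\lambda}$, and set
$$\Lambda=Q+\operatorname{diag}(q)(P-I),\qquad G=f+Qv+q.$$
In the game, let $\sigma_a\propto e^{u_a+(P^a-I)v}$, and set
$$\Lambda=Q+\sum_a\operatorname{diag}(\sigma_a)(P^a-I),\qquad G=f(\cdot,\mu)+Qv+\log\sum_ae^{u_a+(P^a-I)v}.$$

**Lemma A.1.** For $\mu^0\in\mathcal P$, (A.1) has a real solution. Every real solution satisfies $\|v\|\le C$ and $|v|\le K$, where $K$ depends only on $B$.

*Proof.* On each block, $G\le C_B$ at a maximizer of $v$ and $G\ge-C_B$ at a minimizer. So for any continuous path in $\mathcal P$, the backward equation has a solution with $\|v\|\le C_B\min(T,1/\rho)$. The linear forward equation with the resulting rates returns a Lipschitz path in $\mathcal P$, and Schauder's theorem gives a solution. This settles the short case.

Under Assumption A.3(i), $Qv\le-|v|_j/B$ at a maximizer on $X_j$. Hence $-\frac d{dt}|v|_j\le C_B-|v|_j/B$ almost everywhere, which bounds $|v|$.

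Under Assumption A.3(ii), the differences $v_y-v_{y+1}$ solve, backward in time, a linear system with nonnegative source and nonnegative off-diagonal coefficients. So $v$ is nonincreasing on each block. Let $\underline v$ equal the minimum of $v$ on each block, and let $M=\sup_t|v|$. The identity
$$\lambda=\langle\mu,q\,(u+(P-I)v-\log q)\rangle+\lambda e^{-\lambda}$$
gives $\langle\mu,q\,(P-I)v\rangle\ge\lambda-B-1$. Also $\dot{\underline v}\le\rho\underline v+B$ and $\langle\mu,q\rangle\le1$. Therefore
$$\tfrac d{dt}\langle\mu,v-\underline v\rangle\ge\lambda-C_B,\qquad\text{so that}\qquad\int_t^\tau\lambda\le C_B(\tau-t)+M.$$
Comparing the equations at the two ends of a block gives
$$-\tfrac d{dt}|v|_j\le C_B-e^{|v|_j-\lambda-B}\le C_B-\tfrac12|v|_j+\tfrac12\lambda.$$
Thus $|v(t)|_j\le C_B+\frac12\int_t^Te^{-(\tau-t)/2}\lambda\,d\tau$. Integration by parts bounds this by $C_B+M/2$. Hence $M\le2C_B$. ∎

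Let $\mathcal K=\mathcal P\times\{v\text{ real}:|v|\le K\}$, a convex set. The map $(\mu\Lambda,G)$ is holomorphic and bounded within a fixed distance of $\mathcal K$. Write its derivative in the direction $(m,w)$ as $(m\Lambda+\alpha,\ \Lambda w+\gamma)$, where $\alpha\in\mathcal M$ and $\gamma$ are linear in $(m,w)$. For piecewise continuous sources $\zeta\in\mathcal M$ and $g$, consider
$$\dot m=m\Lambda+\alpha+\zeta,\qquad\rho w-\dot w=\Lambda w+\gamma+g,\qquad m(t_0)=m^0,\quad w(T)=0.\tag{A.2}$$
The next lemma is a weighted form of the Lasry–Lions duality argument.

**Lemma A.2.** Let the coefficients of (A.2) be evaluated along a continuous path in $\mathcal K$, or be averages of such coefficients. Then (A.2) has a unique solution, and
$$\sup_t(\|m\|+\|w\|)\le C\big(\|m^0\|+\sup_t\|\zeta\|+\sup_t\|g\|\big).$$

*Proof.* It suffices to prove the bound for real data, because uniqueness implies existence in a linear boundary value problem. Put $\mathcal E=\langle\alpha,w\rangle-\langle m,\gamma\rangle$.

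In the fleet, with $\psi=(P-I)w$ and $\lambda'=\langle m,q\rangle+\langle\mu,q\psi\rangle$,
$$\alpha=\mu\operatorname{diag}(q(\psi-\lambda'))(P-I),\quad\gamma=-\lambda'q,\quad\mathcal E=\langle\mu,q(\psi-\lambda')^2\rangle+e^{-\lambda}\lambda'^2.$$
In the game, with $\psi_a=P^aw-\sum_{a'}\sigma_{a'}P^{a'}w$,
$$\alpha=\sum_a\mu\operatorname{diag}(\sigma_a\psi_a)(P^a-I),\quad\gamma=Df[m],\quad\mathcal E=\sum_a\langle\mu,\sigma_a\psi_a^2\rangle-\langle m,Df[m]\rangle.$$
In both models $\|\alpha\|+\|\gamma\|\le C_B(\|m\|+|w|)$. For $m\in\mathcal M$, Cauchy–Schwarz and Assumption A.2 give
$$\|\alpha\|^2\le4\mathcal E,\qquad\|\gamma\|^2\le C_B(\mathcal E+\|m\|^2).\tag{A.3}$$
These inequalities survive averaging.

Subtract from $m$ the solution of $\dot{\bar m}=\bar m\Lambda$ with $\bar m(t_0)=m^0$. This changes the sources by at most $C_B\|m^0\|$. So we may take $m^0=0$, and then $m\in\mathcal M$.

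In the long case, each block has a state to which all its other states jump at rate at least $\kappa=\kappa(B)>0$ under $\Lambda$. The propagator of $\Lambda$ therefore contracts zero-sum measures and oscillations at rate $\kappa$, block by block. Hence
$$\|m(t)\|\le\int_{t_0}^te^{-\kappa(t-\tau)}\|\alpha+\zeta\|\,d\tau,\qquad|w(t)|\le\int_t^Te^{-\kappa(\tau-t)}|\gamma+g|\,d\tau.\tag{A.4}$$
Fix $t_1$, take $\rho_0\le\kappa/2$, and let $\phi(t)=e^{-\rho_0|t-t_1|}$. A subscript $\phi$ denotes the $L^2(\phi^2dt)$ norm. Put $E^2=\int\phi^2\mathcal E$ and $\Sigma=\|\zeta\|_\phi+|g|_\phi$. By (A.3), (A.4) and Young's inequality,
$$\|m\|_\phi+|w|_\phi+\|m(t_1)\|+|w(t_1)|\le C_B(E+\Sigma).\tag{A.5}$$
Next,
$$\tfrac d{dt}\langle m,w\rangle=\rho\langle m,w\rangle+\mathcal E+\langle\zeta,w\rangle-\langle m,g\rangle.$$
Integrate this against $\phi^2$. The boundary terms vanish, and $|\langle m,w\rangle|\le\|m\|\,|w|$ on $\mathcal M$. So
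$$E^2\le C_B\rho_0(E+\Sigma)^2+C_B\Sigma(E+\Sigma).$$
Choose $\rho_0$ small in terms of $B$. Then $E\le C_B\Sigma$, and (A.5) bounds $\|m(t_1)\|+|w(t_1)|$ for every $t_1$.

In the short case take $\kappa=0$ and $\phi=e^{-\rho t/2}$. Then (A.5) holds because $T\le B$, and the term in $\rho_0$ is absent. In both cases the maximum principle finally gives $\|w\|\le\min(T,1/\rho)\sup\|\gamma+g\|$. ∎

I also use a classical principle of Perron (1930).

**Lemma A.3.** Let $\|M(t)\|\le K_1$ on an interval starting at 0. Suppose that for every continuous $g$, the solution of $\dot y=My+g$ with $y(0)=0$ satisfies $\sup\|y\|\le K_2\sup\|g\|$, where $K_2\ge1$. Then every solution of $\dot y=My$ satisfies $\|y(t)\|\le K_2e^{K_1+1-t/K_2}\|y(0)\|$.

*Proof.* For $y\ne0$ let $\psi(t)=\int_0^t\|y\|^{-1}$. Then $\psi y$ solves the forced equation with $\|g\|=1$, so $\psi\|y\|\le K_2$. This says that $\dot\psi\ge\psi/K_2$. Since $\psi(1)\ge e^{-K_1}/\|y(0)\|$, the bound follows for $t\ge1$. For $t\le1$ it is Gronwall's inequality. ∎

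### A.2 An approximate solution for all sizes

For $y,y'$ in the same block, let
$$D^h_{yy'}W(\mu)=\frac{W(\mu+h(\delta_{y'}-\delta_y))-W(\mu)}h,$$
and let $D^0_{yy'}$ be the corresponding derivative. Consider
$$\rho W-\partial_tW=\mathcal F(\mu,W,D^hW,h),\qquad W(T)=0.\tag{A.6}$$
In the fleet, $W$ is scalar and
$$\mathcal F(\mu,w,p,h)=\sum_y\mu_y\Big(f(y)+\sum_{y'}Q_{yy'}p_{yy'}\Big)+\log\Big(1+\sum_y\mu_ye^{u(y)+\sum_{y'}P_{yy'}p_{yy'}}\Big).$$
In the game, $W$ takes values in $\mathbb C^X$ and
$$\mathcal F_{\bar y}(\mu,w,p,h)=G_{\bar y}+\sum_{y\ne y'}(\mu_y-h1[y=\bar y])\,\Lambda_{yy'}\,(p_{yy'})_{\bar y}.$$
Here $G$ and $\Lambda$ are evaluated with each difference $v_{y'}-v_y$ replaced by $w_{y'}-w_y+h(p_{yy'})_{y'}$.

At $h=1/N$ and $\mu=\mu_x$, equation (A.6) is (2.1) divided by $N$, for $V=NW(\mu_x)$. In the game its component $x_i$ is (2.2), for $V_i=W_{x_i}(\mu_x)$.

The next proof defines $v(t,\mu)$ as the initial value of $v$ in (A.1) started from $(t,\mu)$. Let $b=\mu\Lambda(\mu,v(t,\mu))$, and let $\Phi_{t,\tau}$ be the flow of $b$. Put $\mathcal A=0$ in the fleet and $\mathcal Az=\Lambda z+Dv[\alpha(0,z)]$ in the game. Let $R_{t,\tau}(\mu)$ map $z(\tau)$ to $z(t)$ for solutions of $\rho z-\dot z=\mathcal Az$ along the orbit from $(t,\mu)$.

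**Lemma A.4.** There are constants $r,\omega>0$ such that (A.6) with $h=0$ has a solution $W^0$ on $[0,T]\times\mathcal P_{2r}$ that is bounded by $C$. On this set $W^0$, $\Phi_{t,\tau}$ and $R_{t,\tau}$ are holomorphic in $\mu$ and smooth in time. For $t\le\tau\le T$,
$$\operatorname{dist}(\Phi_{t,\tau}\mu,\mathcal P)\le C\operatorname{dist}(\mu,\mathcal P),\qquad\|D\Phi_{t,\tau}|_{\mathcal M}\|+\|R_{t,\tau}\|\le Ce^{-\omega(\tau-t)}.\tag{A.7}$$

*Proof.* The difference of two real solutions of (A.1) solves (A.2) with averaged coefficients and no sources. So real solutions are unique and $C$-Lipschitz in $\mu^0$.

Linearize (A.1) around a real solution and treat the quadratic remainder as a source. Lemma A.2 and the contraction principle give a solution for every complex initial value within a fixed distance of $\mu^0$. It is holomorphic and $C$-Lipschitz in that value, and it is unique within a fixed sup-norm distance of the real solution.

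After the radius is reduced, this uniqueness has two consequences. The local solutions agree where they overlap, and the restriction of a solution to $[\tau,T]$ is the solution from $(\tau,\mu(\tau))$. This defines $v(t,\mu)$ and $\Phi$, and proves the first part of (A.7).

Along a complex orbit, the coefficients of (A.2) are within $Cr$ of real ones. For small $r$ the difference can be absorbed as a source, so Lemma A.2 holds along these orbits too. In particular, the map $\mu(T)\mapsto\mu(t)$ has an invertible derivative. The implicit function theorem then gives smoothness in time.

In the game take $W^0=v$. Equation (A.6) with $h=0$ is then the chain rule along (A.1). In the fleet let $H=\langle\mu,f+Qv\rangle+\lambda$, so that $\partial_\mu H=G$ and $\partial_vH=\mu\Lambda$. Take
$$W^0(t,\mu)=\int_t^Te^{-\rho(\tau-t)}\big(H-\langle\dot\mu,v\rangle\big)d\tau$$
along the orbit. Its variation is $\int_t^Te^{-\rho(\tau-t)}(\langle m,\rho v-\dot v\rangle-\langle\dot m,v\rangle)d\tau=\langle m(t),v(t)\rangle$. So $DW^0=v$, and differentiating along the orbit gives $\rho W^0-\partial_tW^0=H$.

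It remains to prove the decay. Let $w=Dv[m]+z$, with $z=0$ in the fleet, and let $m$ solve the first equation of (A.2). Then the second equation holds with
$$g=\rho z-\dot z-\mathcal Az-Dv[\zeta].\tag{A.8}$$
For $z=0$ and $\zeta=0$, this says that derivatives of solutions solve the linearized system. The general case follows from the product rule.

Taking $z=0$, Lemma A.2 shows that $\dot m=Db[m]+\zeta$ has bounded response to bounded forcing in $\mathcal M$. Taking $\zeta=0$ and $z=0$ after time $\tau$, it shows the same for the backward equation $\rho z-\dot z=\mathcal Az+g$. Lemma A.3 now gives the second part of (A.7). ∎

For small $r$, the function $\mathcal F$ is holomorphic and bounded within a fixed distance of the points $(\mu,W^0,D^0W^0,0)$ with $\mu\in\mathcal P_r$. At those points its derivative in $(w,p)$ sends $(Z,D^0Z)$ to $\mathcal AZ+DZ[b]$.

The next lemma performs $d$ corrections and gives up a fraction of order $1/d$ of the domain in each. The device is familiar from averaging theory (Neishtadt (1984)).

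**Lemma A.5.** There is a constant $r_1>0$ such that for every $d\ge1$ there is a function $W^{(d)}(t,\mu,h)$ with these properties. It is holomorphic on $\mathcal P_{r_1}\times\{|h|<c/d\}$, continuously differentiable in $t$, real on real arguments, and zero at $T$. It satisfies $\|W^{(d)}-W^0\|\le C|h|$. For $\mu\in\mathcal P$ it solves (A.6) up to an error of at most $|h|(Cd|h|)^d$.

*Proof.* *Step 1: domains.* A *chain* starts at any time from a point of $\mathcal P_{r_1}$, follows $\Phi$, and makes finitely many jumps $\xi_l\in\mathcal M$ at times $t_l$. Its cost at time $t$ is $\sum_{t_l\le t}e^{-\omega(t-t_l)}\|\xi_l\|$. Admit only chains whose cost always stays below a constant $\bar s\le1$.

If $\mu_l$ is the position just before jump $l$, the chain differs from the orbit without jumps by
$$\sum_l\big[\Phi_{t_l,t}(\mu_l+\xi_l)-\Phi_{t_l,t}(\mu_l)\big].$$
By (A.7) and induction on the number of jumps, the chain stays within $C(r_1+\bar s)$ of $\mathcal P$. Choose $r_1$ and $\bar s$ so that this is less than $r$.

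For $0<s\le\bar s$, let $\Omega_s$ be the set of pairs $(t,\mu)$ that an admitted chain reaches with cost below $s$. It is relatively open, since the starting point and the times of a chain can be perturbed. It has three further properties:

- it contains $[0,T]\times\mathcal P_{r_1}$;
- a shift by $\xi\in\mathcal M$ maps it into $\Omega_{s+\|\xi\|}$, provided $s+\|\xi\|\le\bar s$;
- the flow from $t$ to $\tau$ maps it into $\Omega_{se^{-\omega(\tau-t)}}$.

*Step 2: the linear equation.* Consider continuous functions that are holomorphic in $\mu$. Let $\|g\|_s$ be the supremum on $\Omega_s$, and put
$$[g]_s=\sup_{0<s'<s}(s-s')\|g\|_{s'},\qquad[\![Z]\!]_s=[Z]_s+[D^0Z]_s.$$
The function $Z=\mathcal Rg$ defined by $Z(t,\mu)=\int_t^TR_{t,\tau}(\mu)\,g(\tau,\Phi_{t,\tau}\mu)\,d\tau$ solves
$$\rho Z-\partial_tZ-DZ[b]-\mathcal AZ=g.$$
By Cauchy's estimate, $g$ and its derivative along $\mathcal M$ are bounded by $4[g]_s/(s-s')^2$ on $\Omega_{s'}$. Likewise $\|DR_{t,\tau}\|\le Ce^{-\omega(\tau-t)}$ on $\mathcal P_r$. Since $D\Phi$ preserves $\mathcal M$, (A.7) gives
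$$\|Z\|_{s'}+\|D^0Z\|_{s'}\le C[g]_s\int_0^\infty\frac{e^{-\omega\tau}\,d\tau}{(s-s'e^{-\omega\tau})^2}=\frac{C[g]_s}{\omega s(s-s')}.$$
Hence $\mathcal R$ gains one derivative without any loss of domain:
$$[\![\mathcal Rg]\!]_s\le C[g]_s\qquad(\bar s/2\le s\le\bar s).\tag{A.9}$$

*Step 3: iteration.* Let $\eta=\bar s/(4d)$, $s_i=\bar s-2i\eta$ and $\vartheta=|h|/\eta$. Define
$$\mathcal N(Z)=\mathcal F(\mu,W^0+Z,D^h(W^0+Z),h)-\mathcal F(\mu,W^0,D^0W^0,0)-\mathcal AZ-DZ[b].$$
Set $Z_0=0$, $Z_{i+1}=\mathcal R\mathcal N(Z_i)$ and $U_i=Z_{i+1}-Z_i$. I claim that, when $\vartheta$ is below a small constant,
$$[\![U_i]\!]_{s_i}\le C_1|h|(C_2\vartheta)^i\qquad(0\le i<d).\tag{A.10}$$
For $i=0$ this follows from $\mathcal N(0)=O(|h|)$ and (A.9).

Suppose that it holds up to $i$, with $C_2\vartheta\le1/2$ and $\vartheta\le1/4$. Then $Z_i$, $Z_{i+1}$ and their derivatives $D^0$ are bounded by $2C_1\vartheta$ on $\Omega_{s_i-\eta}$. The operator $D^h$ averages $D^0$ over a segment of length $2|h|\le\eta$, so $D^hZ_i$ and $D^hZ_{i+1}$ obey the same bound on $\Omega_{s_{i+1}}$. On that set the arguments of $\mathcal F$ are within $C\vartheta$ of the base point. Therefore, pointwise,
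$$\|\mathcal N(Z_{i+1})-\mathcal N(Z_i)\|\le C\vartheta\big(\|U_i\|+\|D^0U_i\|\big)+C\|(D^h-D^0)U_i\|.$$
For $s'<s_{i+1}$, the Schwarz lemma on a disc of radius $\eta/2$ gives
$$\|(D^h-D^0)U_i\|_{s'}\le4\vartheta\|D^0U_i\|_{s'+\eta}\le\frac{4\vartheta[\![U_i]\!]_{s_i}}{s_{i+1}-s'}.$$
Thus
$$[\mathcal N(Z_{i+1})-\mathcal N(Z_i)]_{s_{i+1}}\le C\vartheta[\![U_i]\!]_{s_i},\tag{A.11}$$
where $C$ does not depend on $C_2$. Together with (A.9), this proves (A.10) for a large enough $C_2$.

Take $W^{(d)}=W^0+Z_d$. Its error in (A.6) is $\mathcal N(Z_{d-1})-\mathcal N(Z_d)$. Since $s_d=\bar s/2$ and every $\Omega_{s'}$ contains $[0,T]\times\mathcal P_{r_1}$, the stated bounds follow from (A.10) and (A.11). Each step preserves holomorphy in $h$ and realness. ∎

### A.3 Comparison with the exact solution

Call $\tilde V$ an *$\epsilon$-solution* of a sub-model if it is continuous and piecewise continuously differentiable in $t$, vanishes at $T$, and satisfies (2.1) or (2.2) up to $\epsilon$. In the fleet, the maximum principle gives $\|\tilde V-V\|\le\min(T,1/\rho)\,\epsilon$.

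The game needs a separate argument. It uses an energy estimate of the kind in Cardaliaguet et al. (2019), and duality along the random empirical distribution, as in Cohen and Zell (2024).

**Lemma A.6.** There is an $N_0$ such that, in games with $N\ge N_0$ players, every $\epsilon$-solution with $\epsilon\le N^{-7/4}$ is within $C\epsilon$ of $V$. In the long case, also $\|\partial_tV(t)\|\le e^{CN-(T-t)/C}$.

*Proof.* *Step 1: reduction to a linear equation.* The function $\bar V_i=W^{(1)}_{x_i}(t,\mu_x,1/N)$ is a $CN^{-2}$-solution. Call $\tilde V$ *regular* on $[t_0,T]$ if it is within $N^{-3/2}$ of $\bar V$ there. With $v=v(t,\mu_x)$, a regular function satisfies
$$\Delta^j_y\tilde V_j=v_y-v_{x_j}+O(N^{-1}),\qquad\Delta^j_y\tilde V_i=N^{-1}D^0_{x_jy}v_{x_i}+O(N^{-3/2})\quad(i\ne j).$$
Let $e$ be the difference of two regular functions. Let $\mathcal G$ be the generator of the joint state under the choice probabilities of the first. Each of its jump rates is within $C/N$ of the corresponding entry of $\Lambda(\mu_x,v)$.

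Put $z_y(t,x)=e_j(t,x^{j\to y})$ for $y\in X_j$ and $j\in S$. Only the blocks in $S$ matter below. Subtracting the two equations gives
$$\rho e_i-\partial_te_i=\mathcal Ge_i+\big(Dv[\alpha(0,z)]\big)_{x_i}+g_i,\qquad e(T)=0.\tag{A.12}$$
Here $\|g\|$ is at most the sum of the two equation errors plus $CN^{-1/2}\|e\|$.

Write $\bar e$ and $\bar g$ for the suprema of $\|e\|$ and $\|g\|$ over $[t_0,T]$. I claim that for large $N$, any solution of (A.12), with any $g$, satisfies
$$\bar e\le C\bar g.\tag{A.13}$$

Grant this for now. The term $CN^{-1/2}\bar e$ can then be absorbed, so two regular functions differ by at most $C$ times their equation errors. By continuity in $t_0$, every $N^{-7/4}$-solution is regular on $[0,T]$, and this includes $V$. The first assertion follows.

The linearization of (2.2) at $V$ also has the form (A.12), up to $O(N^{-1/2}\|e\|)$. Its coefficient matrix has norm at most $CN$. It is solved by $\partial_tV$, and $\|\partial_tV(T)\|\le C$. Lemma A.3, run backward from $T$, gives the second assertion.

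In the short case, (A.13) is Gronwall's inequality. The remaining steps treat the long case.

*Step 2: an equation for $z$.* Let $\Theta_{jl}=\max_{y\in X_j,\,y'\in X_l}|\Delta^l_{y'}z_y|$. Evaluate (A.12) for player $j$ at $x^{j\to y}$. Moving from $x$ to $x^{j\to y}$ changes every other player's rates by $O(1/N)$. It changes the operator $Dv[\alpha(0,\cdot)]$ by $O(1/N)$, and it changes $z$ on $X_l$ by at most $\Theta_{lj}$. Hence
$$\rho z-(\partial_t+\mathcal G)z-\mathcal Az=\tilde g,\qquad|\tilde g_y|\le C\Big(\bar g+\frac{\bar e}N+\frac1N\sum_l(\Theta_{jl}+\Theta_{lj})\Big)\quad(y\in X_j).$$
In particular, $|(\partial_t+\mathcal G)z_y|\le C(\bar e+\bar g)$.

Run the process with generator $\mathcal G$ from any $(t_1,x)$ with $t_1\ge t_0$, and let $\phi=e^{-\rho_0(t-t_1)}$. All jump rates within a block are at least $1/B$. Dynkin's formula for $\phi^2z_y^2$ therefore gives, for each $j$,
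$$\mathbb E\int_{t_1}^T\phi^2\sum_l\Theta_{jl}^2\le C(\bar e+\bar g)^2.$$
Define $|w|_*^2=N^{-1}\sum_j|w|_j^2$ and $\|m\|_*^2=N\sum_j\|m|_{X_j}\|^2$. Cauchy–Schwarz now yields
$$\mathbb E\int_{t_1}^T\phi^2|\tilde g|_*^2\le C(\bar g^2+\bar e^2/N).\tag{A.14}$$

*Step 3: duality along the process.* Evaluate all coefficients at the random empirical distribution $\mu_t$. Put $w=Dv[m]+z$, where $\dot m=m\Lambda+\alpha(m,w)$ and $m(t_1)=0$.

For $F$ with bounded first and second derivatives, $\mathcal GF(\mu_x)=DF[b]+O(1/N)$. So the computation behind (A.8) gives
$$dw=(\rho w-\Lambda w-\gamma-g')\,dt+dM,\qquad w(T)=0,$$
where $M$ is a martingale and $g'=\tilde g+O(\|m\|/N)$.

The estimate of Lemma A.2 carries over, with the starred norms and with expectations inside the $\phi$-norms. Its ingredients hold for the following reasons.

- We have $|\langle m,w\rangle|\le\|m\|_*|w|_*$ and $|\gamma|_*\le C_B\|m\|\le C_B\|m\|_*$.
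- Each block has mass $1/N$ under $\mu_t$, so $\|\alpha\|_*^2\le4\mathcal E$.
- The bounds (A.4) hold block by block, with a conditional expectation in the second. Conditional expectation contracts $L^2$.
- The process $m$ is absolutely continuous, so the identity for $\langle m,w\rangle$ holds in expectation.

Reduce $\rho_0$ once more if needed, again in terms of $B$ only. We obtain $\|m\|_\phi+|w(t_1)|_*\le C_B|g'|_\phi$. For large $N$, absorb the term $O(\|m\|/N)$ and use (A.14). Since $w(t_1)=z(t_1,x)$,
$$|z(t_1,x)|_*\le C(\bar g+\bar e/\sqrt N)\qquad\text{for all }(t_1,x).$$
Finally, $\|\alpha(0,z)\|\le C|z|_*$. The maximum principle in (A.12) gives $\rho\bar e\le C(\bar g+\bar e/\sqrt N)$, which implies (A.13) for large $N$. ∎

**Lemma A.7.** Fix an outcome, a date, $x_1$ and $d$. There is a holomorphic function $F$, bounded by $C$ on $\mathcal P_{r_1/2}\times\{|h|<c/d\}$, such that every sub-model $S\ni1$ with $N\ge Cd$ satisfies
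$$|Y^S(x)-F(\mu_x,1/N)|\le(Cd/N)^d.$$

*Proof.* In the fleet, $NW^{(d)}$ is a $(Cd/N)^d$-solution. In the game, $W^{(d)}$ gives an $N^{-1}(Cd/N)^d$-solution. That error is at most $CN^{-2}$, because $(Cd/N)^d$ decreases in $d$ while $Cd/N\le1/e$. So Lemma A.6 applies. In both models the exact value function is within $(Cd/N)^d$ of the approximate one, for a larger $C$.

Every outcome is a 4-Lipschitz function of the value function in the sup-norm. Let $F$ be the outcome computed from $W^{(d)}$, written in terms of $(\mu,W^{(d)},D^hW^{(d)},h)$. By Lemma A.5 and Cauchy's estimate, these arguments are within $C|h|$ of $(\mu,W^0,D^0W^0,0)$. So $F$ is holomorphic and bounded, for the same reason as $\mathcal F$. ∎

### A.4 Averaging over subsamples

**Lemma A.8.** Let $F$ be holomorphic and bounded by 1 on $\mathcal P_r$, with $r\le1$, and let $y_1,\dots,y_M\in X$. Let $\bar F_n$ be the average of $F$ over the empirical distributions of all subsamples of size $n$. For each $d\ge1$ there is a polynomial $\mathsf p$ of degree less than $d$ such that $\mathsf p(1/M)=\bar F_M$ and
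$$|\bar F_n-\mathsf p(1/n)|\le(16e/r)^d(d/n)^{d/2}\qquad\text{for }4d/r^2\le n\le M/2.$$

*Proof.* For $a\in\mathbb C^M$, let $\Psi(a)$ be the average of $F(\sum_la_l\delta_{y_l})$ over all permutations of the $y_l$. Then $\Psi$ is symmetric. Also $\bar F_n=\Psi(a^n)$, where $a^n$ is uniform on the first $n$ coordinates. On the simplex, Cauchy's estimate gives
$$|\partial_{\xi_1}\cdots\partial_{\xi_i}\Psi|\le(i/r)^i\prod_l\|\xi_l\|.$$

The Taylor polynomial of $\Psi$ at $a^M$ of degree $d-1$ is symmetric. It is therefore a polynomial in the power sums $\sum_la_l^i$, of weighted degree less than $d$. At $a^n$ these sums equal $n^{1-i}$. So its value at $a^n$ is $\mathsf p(1/n)$ for a polynomial $\mathsf p$ of degree less than $d$, and it is exact at $n=M$.

The remainder is at most $\sup|\partial_\xi^d\Psi(a)|/d!$, where $\xi=a^n-a^M$ and $a$ ranges over the segment from $a^M$ to $a^n$. Write
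$$\xi=(1-n/M)\,\mathbb E[\mathbf e_i-\mathbf e_{i'}],$$
where the $\mathbf e_i$ are unit vectors, $i$ is uniform on $\{1,\dots,n\}$, and $i'$ is independent and uniform on the other indices. Draw $d$ independent pairs and put $\xi_l=\mathbf e_{i_l}-\mathbf e_{i'_l}$. Then $|\partial_\xi^d\Psi|\le\mathbb E|\partial_{\xi_1}\cdots\partial_{\xi_d}\Psi|$.

Call a pair *isolated* if it shares no index with another pair, and let $p$ be the number of isolated pairs. By symmetry, $\partial_{\xi_1}\cdots\partial_{\xi_d}\Psi$ changes sign when the two coordinates of an isolated pair are exchanged. It therefore vanishes where they are equal. At $a$ they differ by at most $1/n$. Integrate once along each isolated $\xi_l$, starting from equality. These paths stay in the simplex, so
$$\frac{|\partial_{\xi_1}\cdots\partial_{\xi_d}\Psi(a)|}{d!}\le\frac{(2n)^{-p}(4d/r)^{d+p}}{d!}\le\Big(\frac{4e}r\Big)^d\Big(\frac{2d}{rn}\Big)^p\le\Big(\frac{4e}r\Big)^d\theta^p,$$
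where $\theta=\sqrt{d/n}$.

Let $Z$ count those of the $2d$ indices that repeat an earlier index. Then $d-p\le2Z$. Each index is a repeat with conditional probability at most $d/n=\theta^2$. Hence $\mathbb E\theta^p\le\theta^d\,\mathbb E\theta^{-2Z}\le\theta^d\,2^{2d}$. ∎

### A.5 Proofs of the main results

**Proof of Lemma 3.1.** The equilibrium depends on $t$ and $T$ only through $T-t$. By Lemma A.6, its derivative in that variable decays exponentially. So it converges, and the limit solves the stationary form of (2.2). That equation is each player's Bellman equation against the others' limiting strategies. ∎

**Proof of Lemma 3.2.** First let $T$ be finite, in the long or the short case. Take $F$ from Lemma A.7 and define
$$\tilde F(\nu,z)=F\big(h\delta_{x_1}+(1-h)\nu,\ h\big),\qquad h=\frac z{1+z}.$$
This function is holomorphic and bounded on $\mathcal P_{r_1/4}\times\{|z|<c/d\}$. Suppose that $S$ consists of unit 1 and $n$ others with empirical distribution $\nu$. Then $F(\mu_x,1/N)=\tilde F(\nu,1/n)$.

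Expand in $z$. For $n\ge Cd$,
$$\Big|Y^S-\sum_{i<d}F_i(\nu)\,n^{-i}\Big|\le(Cd/n)^d,$$
where each $F_i$ is holomorphic and bounded by $C(Cd)^i$. Apply Lemma A.8 to each $F_i$, rescaled, with the points $x_2,\dots,x_J$. This gives polynomials $\mathsf p_i$. The polynomial $\mathsf p(z)=\sum_{i<d}z^i\mathsf p_i(z)$ has the required degree and error.

Now let $T=\infty$. The fleet outcomes converge as the horizon grows because $\rho>0$, and the game outcomes converge by Lemma 3.1. For fixed $J$ and $d$, the coefficients of $\mathsf p$ are bounded uniformly in the horizon. Pass to the limit along a subsequence. ∎

**Proof of Theorem 3.1.** Let $d=\lceil k/2\rceil$. The polynomial in Lemma 3.2 has degree at most $k-1$, so $\sum_lw_l\,\mathsf p(1/n_l)=\mathsf p(1/(J-1))$. All nodes satisfy $Lk\le n_l\le(J-1)/2$, and
$$\sum_l|w_l|\le\sum_l\frac{(2k)^{k-1}}{(l-1)!\,(k-l)!}=\frac{4^{k-1}k^k}{k!}\le11^k.$$
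For $L\ge C$, it follows that $|\hat Y_k-Y|\le(1+11^k)(C/L)^{k/4}$. This is at most $2^{-k}$ once $L\ge24^4C$. ∎

**Proof of Theorem 3.2.** Let $k=\lceil\log_2(3/\epsilon)\rceil$ and $\epsilon'=11^{-k}\epsilon/3$. If $J\le4Lk$, solve the full model. Otherwise, estimate each $\bar Y_{n_l}(x)$ from $C\epsilon'^{-2}\log(2k/\delta)$ independently drawn sub-models, each solved within $\epsilon'$. The outcomes are bounded by Lemma A.7. Hoeffding's inequality and Theorem 3.1 then give total error at most $\epsilon$ with probability at least $1-\delta$.

It remains to solve, within $\epsilon'$, a model with $N\le4Lk$ units. It has at most $B^N=\epsilon^{-O(1)}$ states. In the long case, the remaining horizon can be cut to $C(N+\log(1/\epsilon'))$. This follows from discounting in the fleet and from Lemma A.6 in the game.

Apply Euler's method with step $\tau\le c/N$. The right side of each equation is a source of size at most $CN$ plus a generator, of total rate at most $CN$, applied to the unknown. So the iterates are bounded by $CN$, and their linear interpolant is a $CN^C\tau$-solution. Its distance from the exact solution is at most $CN^C\tau$. This follows from the maximum principle in the fleet and from Lemma A.6 in the game, or from Gronwall's inequality in the short case with $N<N_0$. A step $\tau=c\epsilon'N^{-C}$ suffices, and every factor in the cost is polynomial in $1/\epsilon$. ∎

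**Proof of Proposition 3.1.** Give each unit the states $\{0,1\}$, with $Q$ switching between them at rate one. Let $P=I$, $f=0$, $u(0)=0$ and $u(1)=\log2$. Then $\log\Pr(0)=-\log(2+s)$, where $s$ is the share of units in state 1.

Average a best approximant over permutations of the units (Minsky–Papert symmetrization). The result is a polynomial in $s$ of degree at most $n$, with error at most $E_J(n)$ on $\{0,1/J,\dots,1\}$. By compactness, $\liminf_JE_J(n)$ is at least the error of the best such polynomial on $[0,1]$.

Put $s=(1+\cos\theta)/2$ and $\varrho=5-\sqrt{24}>1/10$. Then $2+s$ is proportional to $|1+\varrho e^{i\theta}|^2$. So the Fourier coefficient of $\log(2+s)$ of order $n+1$ has modulus $\varrho^{n+1}/(n+1)$. A polynomial of degree $n$ in $s$ has no such term, so its error is at least this large. ∎

**Proof of Theorem 4.1.** The proofs of Lemma 3.2 and Theorems 3.1 and 3.2 cover both the long and the short case. Their constants are uniform in the date. ∎

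**Proof of Theorem 5.1.** Up to a known constant, each term of $\ell(\pi)$ is an outcome after the units are relabeled. Compute each term with $\epsilon=I^{-2}$ and $\delta=1/(I^2|\Pi|)$. With probability at least $1-1/I$, the computed likelihood is within $1/I$ of $\ell$ throughout $\Pi$. Let $\hat\pi$ be its maximizer. ∎
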